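\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Verification Tax Is a Bias:\\ A Short Proof of the Minimax Rate for Calibration Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration is expensive to verify, and elementary calculation is enough to show why. The main theorem of \citet{wang2026} puts the minimax risk of estimating calibration error at $(L\eps/m)^{1/3}$, up to a power of $\log m$, for $m$ labels, error rate $\eps$ and an $L$-Lipschitz calibration gap. Its lower bound rests on the theory of $L_1$-norm estimation in white noise. We give a complete proof that imports no theorem from statistics or approximation theory. It takes three shortcuts:
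(1)~the two priors are given by a formula;
(2)~the mean of a bounded estimator is a polynomial whose high coefficients are small by Cauchy--Schwarz;
(3)~switching priors one coordinate at a time exposes a bias, so no reduction to testing is needed.
The proof gives the logarithmic exponent $2/3$ and explicit constants, and all its hard instances share one error rate. We also prove the upper bound for arbitrary score distributions, and show that the constant in the lower bound must depend on the width of the score window.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Polynomials fit corners badly: \citet{bernstein1914} showed that degree $k$ leaves an error of order $1/k$ on $|t|$. A calibration audit meets the same obstacle. Move the calibration gap by a multiple $t$ of a small bump. The expected calibration error (ECE) responds like $|t|$, while the auditor's average answer responds almost like a polynomial of low degree. The mismatch adds up over bumps. In short, the truth has corners that no estimator can follow.

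\citet{futami2024} bounded the error of binned ECE by $O(m^{-1/3})$. \citet[Theorems~2 and~3]{wang2026} added the dependence on the error rate and a lower bound that matches up to logarithms, and named the result the \emph{verification tax}. The lower bound is the hard half. One of Wang's derivations combines asymptotic equivalence with the theorem of \citet{lepski1999}. The other outlines their two-prior argument and takes the priors from them. The simplest complete argument of this kind that we know is that of \citet{cai2011}, and it treats Gaussian means. We keep the bumps and the moment matching from these works and shorten the rest in three places.

\textbf{Shortcut 1: The priors are explicit} (\S\ref{sec:priors}). Moment-matching priors usually come from duality together with Bernstein's theorem. Two trigonometric densities and one elementary integral do the same job.

\textbf{Shortcut 2: Estimators have polynomial means} (\S\ref{sec:poly}). We multiply out the likelihood of the actual sample. This replaces the passage to a Gaussian model, the Hermite expansion and the divergence between two mixtures. The number of observations in a bin never appears.

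\textbf{Shortcut 3: Bias is enough} (\S\ref{sec:bias}). A reduction to testing needs the functional to concentrate under the priors, followed by a fuzzy-hypotheses or constrained-risk inequality. We compare expectations only, using a telescoping sum.

\paragraph{Concrete scale.} The lower bound consists of two lemmas of one paragraph each and a three-step assembly, all in \S\S\ref{sec:priors}--\ref{sec:bias}. The upper bound takes one more lemma (Appendix~\ref{app:upper}).

\section{The Minimax Rate}
\label{sec:theory}

\textbf{Setup.} The auditor sees $m$ independent copies of $(p,Y)$. The confidence $p\in[0,1]$ has law $\mu$, and $Y\mid p\sim\Bern(p+\Delta(p))$ records whether the prediction was correct. For $L>0$, let $\cF(L)$ be the set of $L$-Lipschitz gaps $\Delta$ with $0\le p+\Delta(p)\le1$. Fix $0<\eps\le1/2$, and let $\cF_\eps(L)\subset\cF(L)$ consist of the gaps with error rate $\Pr[Y=0]=\eps$. Put
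\[
\ECE(\Delta)=\int|\Delta|\,d\mu,
\qquad
R^*(\mathcal G)=\inf_T\sup_{\Delta\in\mathcal G}\E\,|T-\ECE(\Delta)|,
\]
where the estimator $T$ may use $\mu$, $L$ and $\eps$. \emph{Score-mass concentration} has the meaning given in \citet[Appendix~B]{wang2026}: for some $\rho,w>0$,
\begin{equation}
\mu\text{ has density at least }\rho/w\text{ on }W=[1-\eps-w/2,\ 1-\eps+w/2]\subset[0,1].
\tag{C}\label{eq:C}
\end{equation}
Thus $\rho\le1$ and $w\le2\eps$. We need no upper bound on the density, and $\mu$ may have atoms as well. Mass in $W$ alone would not suffice, since a point mass gives risk $O(m^{-1/2})$.

\begin{theorem}[Cube-Root Lower Bound]
\label{thm:lower}
Assume \eqref{eq:C} and put $M=\rho w^2L^2m/\eps$. If $M\ge\max\{e,\,L^3\log M\}$, then
\[
R^*(\cF(L))\ \ge\ 2^{-14}\,(\rho^2w)^{1/3}\Big(\frac{L\eps}{m}\Big)^{1/3}(\log M)^{-2/3}.
\]
The same bound holds for $\cF_\eps(L)$ whenever that class contains a gap vanishing on $W$, for example when $\mu$ has mean $1-\eps$.
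\end{theorem}
\begin{proof}[Proof sketch]
Give $N\approx(M/\log M)^{1/3}$ disjoint bumps random amplitudes. Changing the law of the amplitudes moves the average ECE by more than it moves the average answer of the estimator. The full proof occupies \S\S\ref{sec:priors}--\ref{sec:bias}.
\end{proof}

\begin{theorem}[Histogram Upper Bound]
\label{thm:upper}
Let $\mu$ be arbitrary and $\Delta\in\cF_\eps(L)$. Cut $[0,1]$ into $B^*=\lfloor(L^2m/\eps)^{1/3}\rfloor\ge1$ equal bins $I$, and let $\widehat\ECE=\sum_I|\frac1m\sum_i(Y_i-p_i)\ind_I(p_i)|$. Then
\[
\E\,|\widehat\ECE-\ECE|\le5(L\eps/m)^{1/3}+\sqrt{\Var(p)/m}.
\]
This is at most $6(L\eps/m)^{1/3}$ if $m\ge(8L\eps)^{-2}$ or if $\mu$ has mean $1-\eps$.
\end{theorem}
\begin{proof}[Proof sketch]
Binning costs $L/B^*$. Sampling costs $3\sqrt{B^*\eps/m}$ plus the fluctuation of the mean score. Appendix~\ref{app:upper} has the full proof.
\end{proof}

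\begin{corollary}[Wang's Form of the Lower Bound]
\label{cor:wang}
Under the hypotheses of Theorem~\ref{thm:lower}, and for $m\ge2$, we have $R^*\ge c_2(L\eps/m)^{1/3}(\log m)^{-c_3}$ with $c_2=2^{-16}(\rho^2w)^{1/3}$ and $c_3=2/3$.
\end{corollary}
\begin{proof}
Since $L^3\le M$, we have $M\le4\eps L^2m\le2M^{2/3}m$. Hence $M\le8m^3\le m^6$, and $6^{2/3}<4$.
\end{proof}

The condition on $M$ holds for all large $m$. For $\rho\asymp1$ and $w\asymp\eps$ it amounts to $m\ge C(L)/\eps$, the range given in \citet[Appendix~K]{wang2026}. As $R^*$ is nonincreasing in $m$, the corollary extends to every $m\ge2$ if $c_2$ may also depend on $L$ and $\eps$. Wang's argument absorbs the window parameters into its constant. We display them, and \S\ref{sec:window} shows that the dependence on $w$ cannot be removed.

\section{Shortcut 1: The Priors Are Explicit}
\label{sec:priors}

\begin{lemma}[Two Priors]
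\label{lem:priors}
For every integer $k\ge1$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $2k$ and for which $\int|t|\,d(\nu_1-\nu_0)\ge1/(30k)$.
\end{lemma}
\begin{proof}
Write $\langle\cdot\rangle$ for the average over $x\in[0,2\pi]$. Take the Fej\'er kernel and shift its frequencies:
\[
K(x)=\frac1k\Big|\sum_{j=1}^ke^{2ijx}\Big|^2,
\qquad
D(x)=K(x)\cos4kx=\frac1k\sum_{j,l=1}^k\cos2n_{jl}x,
\]
where $n_{jl}=2k+j-l$ lies strictly between $k$ and $3k$. For $0\le r\le2k$, the function $\sin^rx$ has frequencies at most $2k$, so $\langle D\sin^rx\rangle=0$. Also $\langle K\rangle=1$ and $|D|\le K$. Therefore $K+D$ and $K-D$ are probability densities with respect to $dx/2\pi$, and the laws $\nu_0$ and $\nu_1$ of $\sin x$ under them share their moments up to order $2k$. Finally,
\[
\langle|\sin x|\cos2nx\rangle=\frac1\pi\int_0^\pi\sin x\cos2nx\,dx=-\frac{2}{\pi(4n^2-1)},
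\]
so
\[
\int|t|\,d(\nu_1-\nu_0)=-2\langle D\,|\sin x|\rangle
=\frac4{\pi k}\sum_{j,l=1}^k\frac1{4n_{jl}^2-1}\ge\frac1{9\pi k}\ge\frac1{30k}.\qedhere
\]
\end{proof}

\section{Shortcut 2: Estimators Have Polynomial Means}
\label{sec:poly}

Along a line of distributions that carries little information, a bounded statistic has almost the same mean under the two priors.

\begin{lemma}[One Coordinate]
\label{lem:poly}
Let $dP_t=(1+tu)\,dP_0$, $|t|\le1$, be probability laws with $m\,\E_0u^2\le k/64$. If $T\in[0,H]$ is a function of $m$ independent observations from $P_t$, then
\[
\Big|\int\E_tT\;d(\nu_1-\nu_0)(t)\Big|\le\frac H3\,32^{-k}.
\]
\end{lemma}
\begin{proof}
Let $u_i$ be the value of $u$ at the $i$th observation. Then
\[
\E_tT=\E_0\Big[T\prod_{i=1}^m(1+tu_i)\Big]=\sum_{r=0}^mt^r\,\E_0[TU_r],
\qquad U_r=\sum_{|S|=r}\ \prod_{i\in S}u_i .
\]
Under $P_0$ the $u_i$ are independent with mean zero, so the products in $U_r$ are orthogonal and
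\[
\E_0U_r^2=\binom mr(\E_0u^2)^r\le64^{-r}\,\frac{k^r}{r!}\le64^{-r}e^k .
\]
By Cauchy--Schwarz, $|\E_0[TU_r]|\le H\,2^k8^{-r}$. On integrating against $\nu_1-\nu_0$, the terms with $r\le2k$ vanish. The others contribute at most $2H\,2^k\sum_{r>2k}8^{-r}=\frac27H\,32^{-k}$.
\end{proof}

\section{Shortcut 3: Bias Is Enough}
\label{sec:bias}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $k=\lceil\log M\rceil$ and $N=\lceil(M/k)^{1/3}\rceil$. The condition on $M$ gives $k\le\min\{M,2\log M\}$ and $L^3/2\le M/k\le8^k$. Hence
\[
L/2\le N\le2^k,\qquad N\le2(M/k)^{1/3}.
\]
Let $\Delta_*$ be a member of the class that vanishes on $W$. For $\cF(L)$, take $\Delta_*=0$.

\textbf{Step 1: Bumps.} On the middle half of $W$, both $p$ and $1-p$ are at least $\eps/2$, so $p(1-p)\ge\eps/4$. Cut this middle half into $2N$ intervals of length $w/(4N)$, and put a tent with slopes $\pm L$ on each. Define
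\[
a=\frac{Lw}{8N}\le\frac\eps2,\qquad b=\frac{\rho Lw}{32N^2}.
\]
Each tent has height $a$ and, by \eqref{eq:C}, $\mu$-integral at least $b/2$. Scale it down until the integral is exactly $b/2$. Let $\psi_j$ be tent $2j-1$ minus tent $2j$, so that
\[
|\psi_j|\le a,\qquad\int\psi_j\,d\mu=0,\qquad\int|\psi_j|\,d\mu=b.
\]
For $\theta\in[-1,1]^N$ put $\Delta_\theta=\Delta_*+\sum_j\theta_j\psi_j$. This gap is continuous and piecewise $L$-Lipschitz, and $a\le\eps/2$ keeps $p+\Delta_\theta(p)$ in $[0,1]$. It has the same error rate as $\Delta_*$, so it belongs to the class. Moreover,
\[
\ECE(\Delta_\theta)=\ECE(\Delta_*)+F(\theta),\qquad F(\theta)=b\sum_j|\theta_j|\in[0,Nb].
\]
It suffices to bound the risk of an estimator $T$ of $F$. Clipping cannot increase the error, so we may assume $T\in[0,Nb]$.

\textbf{Step 2: Switch one coordinate.} Freeze all coordinates except $\theta_j=t$. Relative to $t=0$, one observation has density $1+tu$, where
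\[
u=\frac{\psi_j(p)\,(Y-p)}{p(1-p)},
\qquad
m\,\E_0u^2=m\int\frac{\psi_j^2\,d\mu}{p(1-p)}\le\frac{4mab}{\eps}=\frac{M}{64N^3}\le\frac k{64},
\]
and $u=0$ wherever $\psi_j=0$. By Lemma~\ref{lem:poly}, switching the law of $\theta_j$ from $\nu_0$ to $\nu_1$ changes the mean of $T$ by at most $Nb\,32^{-k}/3$, whatever the frozen values are.

\textbf{Step 3: Add up.} Draw the coordinates independently from $\nu_0$, and switch their laws to $\nu_1$ one after another. Over the $N\le2^k$ switches, the mean of $T$ moves by at most $Nb\,16^{-k}/3\le Nb/(48k)$. By Lemma~\ref{lem:priors}, the mean of $F$ moves by at least $Nb/(30k)$. So the average of the bias $\E_\theta T-F(\theta)$ moves by at least $Nb/(80k)$, and some $\theta$ satisfies
\[
\E_\theta|T-F(\theta)|\ \ge\ |\E_\theta T-F(\theta)|\ \ge\ \frac{Nb}{160k}
=\frac{\rho Lw}{5120\,Nk}\ \ge\ \frac{\rho Lw}{10240\,M^{1/3}(2\log M)^{2/3}} .
\]
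To finish, note that $\rho Lw\,M^{-1/3}=(\rho^2w)^{1/3}(L\eps/m)^{1/3}$ and $10240\cdot2^{2/3}<2^{14}$.
\end{proof}

\section{The Window Factor}
\label{sec:window}

Since $w\le2\eps$, the constant in Corollary~\ref{cor:wang} shrinks as errors become rare. No proof can avoid this.

\begin{proposition}[Sharpness in the Window Width]
\label{prop:window}
If $\mu$ is uniform on $W$, $\rho=1$ and $M\ge1$, then
\[
R^*(\cF(L))\le6\,w^{1/3}(L\eps/m)^{1/3}+\tfrac12m^{-1/2}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:window}, puts all the bins inside $W$. Now take $L=1$ and $w=\eps=m^{-1/4}$. The risk over either class is $O(m^{-1/2})$, while $(L\eps/m)^{1/3}=m^{-5/12}$. So the lower bound would be false with constants uniform in the window. It is a statement about a fixed window, in line with the convention of \citet[Appendix~K]{wang2026} that $\eps$ stays fixed as $m$ grows.

\section{Related Work}
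\label{sec:related}

\textbf{Calibration estimation.} The rate and the bin count $B^*$ are from \citet{wang2026}. Balancing binning error against sampling error with about $m^{1/3}$ bins appears in \citet{sun2023} for recalibration and in \citet{futami2024} for ECE, and our upper bound uses the same decomposition. Wang also sketches an Assouad argument (Appendix~H.1 there). Its hypotheses all have the same ECE, so it does not give a lower bound for estimating ECE.

\textbf{Nonsmooth functionals.} Disjoint bumps with moment-matched amplitudes are due to \citet{lepski1999}. The closest proof to ours is that of \citet{cai2011}. They too compare average biases under two product priors, through an inequality involving a $\chi^2$ distance and the prior variance of the functional. We follow them in taking both the degree and the information per coordinate of logarithmic order, which is what produces the exponent $2/3$. \citet{han2020} obtain sharp white-noise rates on larger Besov balls. \citet{goldenshluger2020} treat i.i.d.\ samples by bounding the mixture likelihood ratio with products. Step~3 needs no such product structure.

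\textbf{Classical devices.} Lemma~\ref{lem:priors} is a probabilistic form of a classical way to bound best approximation from below, by testing against kernels of Fej\'er and de la Vall\'ee Poussin type. The expansion in Lemma~\ref{lem:poly} is Hoeffding's decomposition of the likelihood ratio. The link between the polynomial mean of an estimator and its bias was used for entropy by \citet{paninski2003}. Step~3 is Lindeberg's replacement method, also called a hybrid argument. Our contribution is to combine these devices into a direct proof.

\section{Conclusion}
\label{sec:conclusion}

The verification tax comes from comparing two numbers. As a fraction of the range of ECE, switching priors moves the truth by order $1/k$ and moves a clipped estimator by at most $N\,32^{-k}$. A degree $k$ of order $\log N$ makes the first larger than the second.

\textbf{Limitations and open problems.} As in \citet{wang2026}, a logarithmic factor separates the two bounds. We do not prove the logarithm-free rate conjectured there. Its white-noise analogue is false, because \citet{lepski1999} attain $(n\log n)^{-1/3}$ on Lipschitz functions at sample size $n$. We do not know the exact logarithmic exponent for calibration. Wang's results on self-evaluation, active querying and composition are not treated here.

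\begin{thebibliography}{9}

\bibitem[Bernstein(1914)]{bernstein1914}
S.~Bernstein.
\newblock Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es.
\newblock \emph{Acta Mathematica}, 37:1--57, 1914.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low.
\newblock Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.
\newblock \emph{Annals of Statistics}, 39(2):1012--1041, 2011.

\bibitem[Futami and Fujisawa(2024)]{futami2024}
F.~Futami and M.~Fujisawa.
\newblock Information-theoretic generalization analysis for expected calibration error.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume~37, 2024. arXiv:2405.15709.

\bibitem[Goldenshluger and Lepski(2020)]{goldenshluger2020}
A.~Goldenshluger and O.~V. Lepski.
\newblock Minimax estimation of norms of a probability density: I.~Lower bounds.
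\newblock arXiv:2008.10979, 2020.

\bibitem[Han et~al.(2020)]{han2020}
Y.~Han, J.~Jiao, and R.~Mukherjee.
\newblock On estimation of $L_r$-norms in Gaussian white noise models.
\newblock \emph{Probability Theory and Related Fields}, 177:1243--1294, 2020. arXiv:1710.03863.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
\newblock On estimation of the $L_r$ norm of a regression function.
\newblock \emph{Probability Theory and Related Fields}, 113(2):221--253, 1999.

\bibitem[Paninski(2003)]{paninski2003}
L.~Paninski.
\newblock Estimation of entropy and mutual information.
\newblock \emph{Neural Computation}, 15(6):1191--1253, 2003.

\bibitem[Sun et~al.(2023)]{sun2023}
Z.~Sun, D.~Song, and A.~Hero.
\newblock Minimum-risk recalibration of classifiers.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume~36, 2023.

\bibitem[Wang(2026)]{wang2026}
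J.~Z. Wang.
\newblock The verification tax: Fundamental limits of AI auditing in the rare-error regime.
\newblock arXiv:2604.12951, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Full Proof of Theorem~\ref{thm:upper} (Histogram Upper Bound)}
\label{app:upper}

\begin{lemma}[Binning]
\label{lem:bins}
Form $\widehat\ECE$ from $B$ disjoint intervals of length at most $h$ that together carry $\mu$. Let $V,V'$ be the variables $1-Y$ and $1-p$, in either order. For every $\Delta\in\cF(L)$,
\[
\E\,|\widehat\ECE-\ECE|\le Lh+3\sqrt{B\,\E V/m}+\sqrt{\Var(V')/m}.
\]
\end{lemma}
\begin{proof}
For a bin $I$, let $r_I=\E[V\ind_I(p)]$ and $q_I=\E[V'\ind_I(p)]$, and let $\hat r_I,\hat q_I$ be the corresponding sample means. Then $\widehat\ECE=\sum_I|\hat q_I-\hat r_I|$ and $|q_I-r_I|=|\int_I\Delta\,d\mu|$.

\textbf{Binning error.} On each bin, either $\Delta$ keeps its sign, or it has a zero and $|\Delta|\le Lh$ throughout. Hence $0\le\ECE-\sum_I|q_I-r_I|\le Lh$.

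\textbf{Sampling error.} Fix a bin and drop its index. Since $V,V'\in[0,1]$, we have $\E|\hat r-r|\le\sqrt{r/m}$ and $\E|\hat q-q|\le\sqrt{q/m}$. The identity $|x-r|=x+r-2\min(x,r)$ gives
\[
\big|\,|\hat q-\hat r|-|q-r|-(\hat q-q)\,\big|\le|\hat r-r|+2\,|\min(\hat q,r)-\min(q,r)| .
\]
The function $x\mapsto\min(x,r)$ is nondecreasing and concave on $[0,\infty)$, so for $q>0$ its steepest chord through $q$ is the one from $0$. That chord has slope $\min(1,r/q)\le\sqrt{r/q}$. The right side above therefore has mean at most $3\sqrt{r/m}$. This also holds for $q=0$, when $\hat q=0$ almost surely.

Now sum over bins. Cauchy--Schwarz gives $\sum_I\sqrt{r_I}\le\sqrt{B\,\E V}$. The remaining term $\sum_I(\hat q_I-q_I)$ is the centered sample mean of $V'$, whose mean absolute value is at most $\sqrt{\Var(V')/m}$.
\end{proof}

Apply the lemma with $V=1-Y$, $B=B^*$ and $h=1/B^*$, and write $\delta=(L\eps/m)^{1/3}$. Since $B^*=\lfloor L/\delta\rfloor\ge1$, we have $Lh\le2\delta$ and $\sqrt{B^*\eps/m}\le\delta$. This proves the first bound. If $m\ge(8L\eps)^{-2}$, then $\sqrt{\Var(p)/m}\le\frac12m^{-1/2}\le\delta$. If $\mu$ has mean $1-\eps$, then $\Var(p)\le\E(1-p)^2\le\eps$, and $\sqrt{\eps/m}\le\sqrt{B^*\eps/m}\le\delta$. $\square$

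\section{Full Proof of Proposition~\ref{prop:window} (Sharpness in the Window Width)}
\label{app:window}

Cut $W$ into $B=\lceil M^{1/3}\rceil\le2M^{1/3}$ equal bins. Apply Lemma~\ref{lem:bins} with $V=1-p$, so that $\E V=\eps$ and $\Var(V')\le1/4$. The risk is at most
\[
Lw\,M^{-1/3}+3\sqrt{2M^{1/3}\eps/m}+\tfrac12m^{-1/2}
=(1+3\sqrt2)\,(wL\eps/m)^{1/3}+\tfrac12m^{-1/2},
\]
and $1+3\sqrt2<6$. $\square$

\end{document}
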